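# The exact oracle complexity of the minimum-norm solution of the split feasibility problem under an error bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider split feasibility problems with finitely many bounded linear operators in infinite-dimensional Hilbert spaces, under a linear error bound with constant $\kappa>1$. If the minimum-norm solution has norm at most $R$, we prove that the least worst-case error attainable with $N$ oracle calls is exactly $R\sqrt{(\kappa^2-1)/(\kappa^2-1+\Phi_N)}$, even for randomized methods. Here $\Phi_N=N$ for subgradients of Lipschitz constraint functions, $\Phi_N$ is an explicit sequence asymptotic to $2N^2$ for the projections used by CQ methods, and $\Phi_N=4N^2$ for projections of arbitrary points. When there is no input constraint, the first value is attained by the relaxed CQ-type algorithm of Jailoka et al., with suitable parameters, no stopping test and the last anchoring step omitted. Their algorithm with exact projections cannot beat the worst-case order $N^{-1/2}$. We give a strongly convergent self-adaptive algorithm of the optimal order $N^{-1}$.

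*2010 Mathematics Subject Classification.* 47J25, 90C25, 90C60.

*Key words and phrases.* split feasibility problems, minimum-norm solution, oracle complexity, self-adaptive stepsizes.

## 1. Introduction

Given real Hilbert spaces $H_1,H_2$, bounded linear operators $A,B:H_1\to H_2$ and closed convex sets $C\subseteq H_1$ and $Q,\tilde Q\subseteq H_2$, the *two-operator split feasibility problem* asks for

$$x\in C\quad\text{with}\quad Ax\in Q\ \text{ and }\ Bx\in\tilde Q. \tag{1.1}$$

The one-operator problem is due to Censor and Elfving [4], and its standard solver is Byrne's CQ algorithm [3]. López et al. [14] removed the operator norm from the stepsize. Vinh et al. [22] obtained strong convergence by anchoring the iterates at the origin, in the manner of Halpern [9].

In 2024, Jailoka, Suanoom, Khuangsatung and Suantai [10] extended this approach to (1.1). With $T=(A,B)$ and $d_k=P_{Q\times\tilde Q}Tx_k-Tx_k$, their *Algorithm 1* reads

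$$y_k=x_k+\frac{\mu_k}{2}\frac{\|d_k\|^2}{\|T^*d_k\|^2}\,T^*d_k,\qquad x_{k+1}=P_C\big[(1-\beta_k)y_k\big]. \tag{1.2}$$

Their *Algorithm 2* treats sub-level sets of convex functions. It replaces $C,Q,\tilde Q$ by the half-spaces obtained by linearizing these functions at $x_k,Ax_k,Bx_k$. Both algorithms stop if $d_k=0$. Otherwise they converge strongly to the minimum-norm solution $x^*$, provided that $\beta_k\to0$, $\sum\beta_k=\infty$ and $\inf\mu_k(4-\mu_k)>0$. Since our target is $x^*$, we drop the stopping test: when $d_k=0$, we put $y_k=x_k$ and continue.

No rate is given in [10]. Under an error bound, *some* solution can be approximated at a linear rate, but finding $x^*$ is a constrained strongly convex program. For such programs, Pang [19] obtained the order $N^{-1/2}$ in distance with a Haugazeau-type method based on subgradient projections. With exact projections, accelerated dual, primal-dual and penalty methods reach the order $N^{-1}$ [1, 5, 21]. Lower bounds of the corresponding orders, for related classes, appear in [16, 18, 23]. Chari et al. [6] also found the optimal leading constant for the sum of a convex and a strongly convex function with proximal oracles.

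Complexities that are exact for every $N$ are known for function values [7, 8, 11] and for the fixed-point residual [13, 20]; see also [2]. We know of none for the distance to the minimum-norm solution of a feasibility problem. This raises two questions.

1. What is the least error that any method can guarantee with the information used by Algorithm 1 or Algorithm 2?
2. Do these algorithms attain it? If not, can its order be reached without knowing the operator norms?

We answer both for the problems that satisfy the error bound (2.4) below and $\|x^*\|\le R$. In infinite dimension, the minimax error after $N$ calls is

$$E_N=R\sqrt{\frac{\kappa^2-1}{\kappa^2-1+\Phi_N}}, \tag{1.3}$$

where $\Phi_N$ depends on the oracle as follows.

| Oracle | Information | $\Phi_N$ |
|---|---|---|
| (S) | values and subgradients, as in Algorithm 2 | $N$ |
| (G) | projections of images $Tx$, as in Algorithm 1 | $S_N\sim2N^2$, defined in (2.5) |
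| (P) | projections of arbitrary points | $4N^2$ |

Sect. 2 fixes the model, and Sect. 3 proves the three lower bounds with one family of polyhedra. Sect. 4 shows that a suitably tuned Algorithm 2 attains (1.3) when $C=H_1$, and that the order $N^{-1/2}$ persists for general $C$. Sect. 5 gives methods attaining (1.3) for (G) and (P); these use $\kappa$, $N$ and a bound on $\|T\|$. It also gives a method that uses none of these and has error at most $\kappa R/N$. Sect. 6 shows that no tuning of Algorithm 1 reaches this order, and applies the results to the projection onto an intersection of two sets.

## 2. Preliminaries

We allow $n\ge1$ bounded linear operators $A_j:H_1\to K_j$ and closed convex sets $Q_j\subseteq K_j$, as suggested in [10, Remark 3.2]. Put

$$T=(A_1,\dots,A_n),\qquad \mathbf Q=Q_1\times\dots\times Q_n,\qquad \Gamma=T^{-1}(\mathbf Q).$$

We assume $\Gamma\ne\emptyset$ and write $x^*=P_\Gamma0$. Problem (1.1) is the case $T=(I,A,B)$, $\mathbf Q=C\times Q\times\tilde Q$. The first component is omitted when $C=H_1$.

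Fix $L,R>0$ and $\kappa>1$, and put

$$c:=\kappa^2-1.$$

The class $\mathcal P$ consists of the problems with the following properties:

- $Q_j=\{f_j\le0\}$, where $f_j$ is convex and $1$-Lipschitz (for instance, the distance to $Q_j$);
- $\|T\|\le L$ and $\|x^*\|\le R$;
- for all $x$ in some neighbourhood of $x^*$,

$$L\operatorname{dist}(x,\Gamma)\le\kappa\rho(x),\qquad\text{where }\ \rho(x):=\Big(\sum_{j=1}^n f_j(A_jx)_+^2\Big)^{1/2}. \tag{2.4}$$

Note that $\rho(x)\le\operatorname{dist}(Tx,\mathbf Q)\le L\operatorname{dist}(x,\Gamma)$, so $\kappa$ is a condition number. It is well known that Slater's condition implies (2.4) for some $\kappa$. By rescaling, $L$ and $R$ may be given any convenient values.

A *method* knows the operators and $L,R,\kappa$. It learns about the sets through one of three oracles. A single *call* concerns all $j$ simultaneously.

- **(S)** The method submits points $q_j\in K_j$. It receives $f_j(q_j)$ and a subgradient of $f_j$ at $q_j$, chosen by a selection rule that is part of the problem.
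- **(G)** The method submits $x\in H_1$ and receives the points $P_{Q_j}A_jx$.
- **(P)** The method submits points $q_j\in K_j$ and receives the points $P_{Q_j}q_j$.

The queries and the output $\hat x$ are arbitrary measurable functions of the previous answers and a random seed. For infinite-dimensional separable spaces $H_1,K_j$, we define

$$E_N:=\inf_{\text{methods with }N\text{ calls}}\ \sup_{\mathcal P}\ \mathbb E\|\hat x-x^*\|.$$

All our upper bounds are deterministic and hold in every real Hilbert space.

**Lemma 2.1.** *For every problem in $\mathcal P$:*

(1) $L\langle x^*,x^*-x\rangle\le\kappa\|x^*\|\rho(x)$ *for all $x\in H_1$;*

(2) *there is $w$ such that $T^*w=x^*$, $L\|w\|\le\kappa\|x^*\|$ and $\langle w,p-Tx^*\rangle\ge0$ for all $p\in\mathbf Q$.*

*Proof.* Put $M=\kappa\|x^*\|/L$. For $x$ near $x^*$, we have

$$\langle x^*,x^*-x\rangle\le\langle x^*,P_\Gamma x-x\rangle\le M\rho(x).$$

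So $x^*$ is a local, hence global, minimizer of the convex function $\langle x^*,\cdot\rangle+M\rho$. This proves (1).

Consequently $x^*$ also minimizes $\langle x^*,\cdot\rangle+M\operatorname{dist}(T\cdot,\mathbf Q)$. By the chain rule, $x^*+MT^*\xi=0$ for some subgradient $\xi$ of $\operatorname{dist}(\cdot,\mathbf Q)$ at $Tx^*$. Such a $\xi$ has norm at most $1$ and is normal to $\mathbf Q$ at $Tx^*$. Take $w=-M\xi$. □

The next estimate is standard; compare [10, (3.15)].

**Lemma 2.2.** *Let $\mathbf Q'\supseteq\mathbf Q$ be closed and convex, $d=P_{\mathbf Q'}Tx-Tx$, $\mu\in[0,4]$ and $z\in\Gamma$. If $d\ne0$, then $T^*d\ne0$, and we put*

$$\ell=\frac{\|d\|^2}{\|T^*d\|},\qquad y=x+\frac\mu2\frac{\|d\|^2}{\|T^*d\|^2}T^*d.$$

*If $d=0$, put $\ell=0$ and $y=x$. In both cases $\|d\|\le\|T\|\ell$, $\|y-x\|\le2\ell$ and*

$$\|y-z\|^2\le\|x-z\|^2-\tfrac14\mu(4-\mu)\ell^2.$$

*Proof.* The projection inequality gives $\langle T^*d,z-x\rangle\ge\|d\|^2$. Hence $T^*d\neq0$ when $d\ne0$, and the last assertion follows by expanding $\|y-z\|^2$. The other two are immediate. □

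Finally, set $S_0=0$ and define $\tau_k\ge1$ and $S_k$ for $k\geq1$ by

$$(\tau_k-1)(2\tau_k-1)=S_{k-1},\qquad S_k=\frac{4\tau_k^3}{2\tau_k-1}. \tag{2.5}$$

Thus $\tau_1=1$, $S_1=4$, $S_2\approx12.39$ and $S_3\approx24.99$.

**Lemma 2.3.** *We have $S_N\ge2N^2$ and $S_N=2N^2+O(N\log N)$.*

*Proof.* Let $\varphi(t)=t(2t+1)$. Then

$$\varphi(\tau_{k+1}-1)=S_k=\varphi(\tau_k)+\frac{\tau_k}{2\tau_k-1},$$

and the last term lies in $(0,1]$. Hence $1<\tau_{k+1}-\tau_k\le1+1/(4\tau_k)$. So $k\le\tau_k\le k+O(\log k)$, which gives both claims. □

## 3. Lower bounds for all methods

We use the resisting-oracle principle of Nemirovsky and Yudin [16]: each call should reveal only one new inequality of a polyhedron. Chains of this kind also underlie the exact bounds in [7, 8, 11, 20]. The task here is to find the extremal normals for each oracle.

**Lemma 3.4.** *Let $\alpha_1,\dots,\alpha_N>0$. There are vectors $a_1,\dots,a_{N+1}\in\mathbb R^{N+1}$ such that:*

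(1) *$\|a_i\|^2=1+1/\alpha_i$ for $i\le N$, and all other inner products $\langle a_i,a_j\rangle$ equal $1$;*

(2) *$a_k$ is supported on the first $k$ coordinates, and the first $k-1$ coordinates of $a_j-a_k$ vanish for $j>k$;*

(3) *the last coordinate of $a_{N+1}$ has absolute value $(1+\sum_i\alpha_i)^{-1/2}$.*

*Proof.* Take orthonormal vectors $a_{N+1},o_1,\dots,o_N$ and put $a_i=a_{N+1}+\alpha_i^{-1/2}o_i$. This gives (1). Use as coordinates the Gram–Schmidt basis of the independent vectors $a_1,\dots,a_{N+1}$. Then (2) holds because $a_j-a_k\perp a_1,\dots,a_{k-1}$.

The square of the last coordinate of $a_{N+1}$ is its squared distance from the span of $a_1,\dots,a_N$, namely

$$\min_{t\in\mathbb R^N}\Big[\Big(1-\sum_it_i\Big)^2+\sum_i\frac{t_i^2}{\alpha_i}\Big]=\frac1{1+\sum_i\alpha_i}.\qquad\square$$

Let $e_1,\dots,e_{N+1}$ be the coordinate vectors. For each oracle we choose numbers $\alpha_i$ and vectors $b_1,\dots,b_{N+1}$, and we put $h_i=(a_i,b_i)$.

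- For **(S)**, let $1/\alpha_i=c$ and $b_i=0$.
- For **(G)**, define $r_{N+1}=1$ and $r_i=\frac{2\tau_i-1}{2\tau_i}r_{i+1}$. Let $1/\alpha_i=c\,r_i(r_{i+1}-r_i)$ and $b_i=\sqrt c\,r_ie_1$.
- For **(P)**, let $1/\alpha_i=c/(4N)$ and
$$b_i=\sqrt{c/N}\,\big(e_1+\dots+e_{i-1}+\tfrac12e_i\big)\quad(i\le N),\qquad b_{N+1}=\sqrt{c/N}\,(e_1+\dots+e_N).$$

**Lemma 3.5.** *In all three cases, $\|h_i\|\le\kappa$ and $\sum_{i=1}^N\alpha_i=\Phi_N/c$. In cases (G) and (P),*

$$\langle h_j-h_k,h_i\rangle\ge0\qquad\text{whenever } i\le k<j. \tag{3.6}$$

*Proof.* For $i\le N$, the number $\|h_i\|^2-1$ equals $c$, $c\,r_ir_{i+1}$ and $c(i-\frac12)/N$ in the three cases. Also $\|h_{N+1}\|^2\le1+c$. So $\|h_i\|\le\kappa$.

The value of the sum is clear for (S) and (P). For (G), we have $c\alpha_k=(2\tau_k-1)/r_k^2$, and (2.5) gives

$$\frac{S_{k-1}}{r_k^2}+c\alpha_k=\frac{\tau_k(2\tau_k-1)}{r_k^2}=\frac{S_k}{r_{k+1}^2}.$$

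Summing over $k$ yields $c\sum_k\alpha_k=S_N$.

If $i<k$, the left side of (3.6) equals $\langle b_j-b_k,b_i\rangle$, which is positive for (G) and zero for (P). If $i=k$, it equals $\langle b_j-b_k,b_k\rangle-1/\alpha_k$. This is $c\,r_k(r_j-r_{k+1})\ge0$ for (G) and zero for (P). □

**Theorem 3.1.** *For all $n,N\ge1$ and each of the three oracles,*

$$E_N\ge R\sqrt{\frac c{c+\Phi_N}}.$$

*This remains true if we only admit problems in which all $A_j$ equal a fixed multiple of an isometry, all $Q_j$ equal one intersection of $N+1$ half-spaces, Slater's condition holds, and (2.4) holds on all of $H_1$.*

*Proof.* Normalize $R=1$ and $L=\sqrt n$. Let $H_1=\ell^2$, $K_j=\ell^2\oplus\ell^2$ and $A_jx=(x,0)$. Fix a method and a small $\varepsilon>0$. We shall identify $e_1,\dots,e_{N+1}$ with distinct standard basis vectors of $\ell^2$, to be chosen in Step 2.

*Step 1: the problem.* Put $\gamma_i=1-(i-1)\varepsilon$ and

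$$f^k(q)=\frac1\kappa\max_{i\le k}\big(\gamma_i-\langle h_i,q\rangle\big),\qquad Q^k=\{f^k\le0\}.$$

As subgradient of $f^k$, select $-h_i/\kappa$ with the least maximizing index $i$. These data depend only on $e_1,\dots,e_k$.

The problem has $f_j=f:=f^{N+1}$ and $Q_j=Q:=Q^{N+1}$ for all $j$. By Lemma 3.5, $f$ is $1$-Lipschitz. Let $\bar x=a_{N+1}$. Since $\langle a_i,\bar x\rangle=1$ for every $i$,

$$f\big(q+t(\bar x,0)\big)=f(q)-t/\kappa\qquad(t\in\mathbb R). \tag{3.7}$$

Thus Slater's condition holds and $\operatorname{dist}(x,\Gamma)\le\kappa f(x,0)_+$ for every $x$, which is (2.4).

Moreover $\bar x\in\Gamma$, so $\|x^*\|\le1$. The last defining inequality gives $\langle\bar x,x^*\rangle\ge1-N\varepsilon$. Therefore

$$\|x^*-\bar x\|^2\le2N\varepsilon. \tag{3.8}$$

*Step 2: the coordinates.* Fix $\zeta\in(0,\varepsilon)$ with $2\kappa\zeta\sqrt{2(N+1)}<\varepsilon$. Consider the simulated run in which call $k$ is answered using $f^k$ or $Q^k$. In case (G), regard the query as the point $(x,0)$. Regard the output as a point $(\hat x,0)$ submitted at stage $N+1$.

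The finitely many points submitted at stages $1,\dots,k$ depend only on the seed and on $e_1,\dots,e_{k-1}$. For each seed, their coordinates tend to zero. We may therefore choose a new, nonrandom basis vector $e_k$ such that, with probability at least $1-\varepsilon$, both components of all these points have $e_k$-coordinate at most $\zeta$ in absolute value.

Do this for $k=1,\dots,N+1$. Let $\Omega$ be the intersection of these events, so that $\mathbb P(\Omega)\ge1-(N+1)\varepsilon$.

*Step 3: on $\Omega$, the simulated answers are correct.* Let $q$ be submitted in call $k$, and let $j>k$. The product $\langle h_j-h_k,q\rangle$ involves only the coordinates $e_k,\dots,e_{N+1}$. For the first component, this is Lemma 3.4(2). For the second, it follows from the choice of $b_i$ in cases (S) and (P), and from $q=(x,0)$ in case (G). As $\|h_j-h_k\|\le2\kappa$, we get

$$|\langle h_j-h_k,q\rangle|<\varepsilon\le\gamma_k-\gamma_j. \tag{3.9}$$

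In case (S), it follows that no index $j>k$ attains the maximum defining $f(q)$. So $f$ and $f^k$ give the same answer.

In cases (G) and (P), the projection $p=P_{Q^k}q$ has the form $q+\sum_{i\le k}t_ih_i$ with $t_i\ge0$. By (3.6) and (3.9),

$$\langle h_j,p\rangle\ge\langle h_k,p\rangle-\varepsilon\ge\gamma_k-\varepsilon\ge\gamma_j\qquad(j>k).$$

Thus $p\in Q\subseteq Q^k$, and hence $p=P_Qq$. By induction on $k$, the simulated and true runs coincide on $\Omega$.

*Step 4: the error.* Compare the $e_{N+1}$-coordinates of $\hat x$ and $\bar x$. By Lemmas 3.4(3) and 3.5 and by (3.8), on $\Omega$ we have

$$\|\hat x-x^*\|\ge(1+\Phi_N/c)^{-1/2}-\varepsilon-\sqrt{2N\varepsilon}.$$

Taking expectations and letting $\varepsilon\to0$ proves the theorem. □

**Remark 3.1.** The proof is unchanged if each call contains any finite number of simultaneous queries. So the lower bounds also apply to parallel methods with $N$ rounds.

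## 4. Optimality of the self-adaptive relaxed CQ-type algorithm

Let $\mathbf Q_k\supseteq\mathbf Q$ be the product of the sets

$$\{q:\ f_j(A_jx_k)+\langle\xi_{j,k},q-A_jx_k\rangle\le0\},\qquad \xi_{j,k}\in\partial f_j(A_jx_k),$$

and let $d_k=P_{\mathbf Q_k}Tx_k-Tx_k$. Since $\|\xi_{j,k}\|\le1$, we have $\rho(x_k)\le\|d_k\|$. For $\sigma\ge0$, consider the iteration

$$x_1=0,\qquad y_k=x_k+\frac{\|d_k\|^2}{\|T^*d_k\|^2}T^*d_k,\qquad x_{k+1}=\frac{k+\sigma}{k+1+\sigma}\,y_k, \tag{4.10}$$

with $y_k=x_k$ if $d_k=0$. For $T=(A,B)$, this is Algorithm 2 of [10] with $C=H_1$, $\mu_k=2$ and $\beta_k=1/(k+1+\sigma)$. Computing $y_N$ takes $N$ calls to (S).

**Theorem 4.2.** *For every problem in $\mathcal P$ and every $N\ge1$, iteration (4.10) satisfies*

$$\|y_N-x^*\|^2\le\frac{\sigma^2+cN}{(N+\sigma)^2}\|x^*\|^2.$$

*For $\sigma=c$, that is, for $\beta_k=1/(k+\kappa^2)$, the factor equals $c/(c+N)$. Hence (1.3) holds for (S).*

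*Proof.* Put $r=\|x^*\|$, $y_0=0$ and $z_k=(k+\sigma)(y_k-x^*)$. Then $z_{k-1}=(k+\sigma)(x_k-x^*)+x^*$, so

$$\|z_{k-1}\|^2=(k+\sigma)^2\|x_k-x^*\|^2-2(k+\sigma)\langle x^*,x^*-x_k\rangle+r^2.$$

Let $\ell_k$ be as in Lemma 2.2. That lemma gives

$$\|z_k\|^2\le(k+\sigma)^2\big(\|x_k-x^*\|^2-\ell_k^2\big)\qquad\text{and}\qquad\rho(x_k)\le L\ell_k.$$

By Lemma 2.1(1), $\langle x^*,x^*-x_k\rangle\le\kappa r\ell_k$. Therefore

$$\|z_k\|^2-\|z_{k-1}\|^2\le2\kappa r(k+\sigma)\ell_k-(k+\sigma)^2\ell_k^2-r^2\le(\kappa^2-1)r^2.$$

Sum over $k$ and use $\|z_0\|=\sigma r$. The last assertion follows from Theorem 3.1. □

**Remark 4.2.** The single sequence $\beta_k=1/(k+\kappa^2)$ is optimal for all $N$ at once. The choice $\beta_k=1/(k+1)$, used in the experiments of [10], needs no constant of the problem. With $\mu_k=2$ it gives the bound $R\sqrt{c/N}$, whose ratio to $E_N$ tends to $1$.

Iteration (4.10) handles a constraint $C$ as one more component of $T$. If $C$ is instead handled by the outer projection, as in [10], the order is unchanged.

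**Proposition 4.1.** *Suppose that (1.1), written with $T=(I,A,B)$, belongs to $\mathcal P$. Run Algorithm 1 or 2 of [10], without the stopping test, from $x_1=0$ or $x_1=P_C0$. If $\beta_k=1/(k+1)$ and $\nu:=\inf\mu_k(4-\mu_k)>0$, then*

$$\|x_k-x^*\|\le\frac{10\kappa\|x^*\|}{\sqrt{\nu k}}\qquad(k\ge1).$$

*Proof.* Put $r=\|x^*\|$ and $\eta_k=\|x_{k+1}-(1-\beta_k)y_k\|$. Let $\ell_k$ come from Lemma 2.2 applied to $T_0=(A,B)$. By induction, $\|y_k-x^*\|\le\|x_k-x^*\|\le r$.

The point $x_{k+1}$ lies in $C=\{f_1\le0\}$ or in its linearization at $x_k$. In either case,

$$f_1(x_k)\le\|x_{k+1}-x_k\|\le M_k:=\eta_k+2\ell_k+2r/k.$$

Since $L^2\ge1+\|T_0\|^2$, we get $\rho(x_k)^2\le M_k^2+\|T_0\|^2\ell_k^2\le L^2M_k^2$. Lemma 2.1(1) now yields

$$\langle x^*,x^*-y_k\rangle\le\kappa rM_k+2r\ell_k\le\kappa r(\eta_k+4\ell_k+2r/k).$$

Let $V_k=k^2\|x_k-x^*\|^2$. The outer projection is firmly nonexpansive and fixes $x^*$, so

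$$\begin{aligned}V_{k+1}&\le\|k(y_k-x^*)-x^*\|^2-k^2\eta_k^2\\&\le V_k-\tfrac\nu4k^2\ell_k^2-k^2\eta_k^2+2\kappa r(k\eta_k+4k\ell_k+2r)+r^2\\&\le V_k+(6+64/\nu)\kappa^2r^2.\end{aligned}$$

As $\nu\le4$ and $V_1\le r^2$, we conclude that $V_k\le88k\kappa^2r^2/\nu$. □

## 5. Accelerated CQ-type algorithms and their convergence results

The following scheme uses oracle (G). It is an accelerated penalty method in the spirit of [21], with weights designed to match Theorem 3.1. Each step applies $T$, $P_{\mathbf Q}$ and $T^*$ once.

> **Algorithm A: Accelerated CQ-type algorithm**
>
> **Initialization:** Take $0\le s_0<s_1<\cdots$. Put $\delta_k=s_k-s_{k-1}$, $D_k=s_k^2-s_0^2$ and $X_0=y_0=0$.
>
> **Iterative Step:** For $k\ge1$, compute
> $$x_k=\frac{D_{k-1}y_{k-1}+2\delta_kX_{k-1}}{D_k},\qquad p_k=P_{\mathbf Q}Tx_k,\qquad u_k=D_k(p_k-Tx_k).$$
> Choose $\lambda_k\ge0$ and set
> $$y_k=x_k+\frac{\lambda_k}{D_k}T^*u_k,\qquad X_k=X_{k-1}+\frac{\lambda_k}{\delta_k}T^*u_k.$$
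> The output after $k$ calls is $z_k=X_k/s_k$.

For the analysis, put $u_0=\hat u_0=0$ and

$$\hat u_k=u_k-\lambda_kTT^*u_k=D_k(p_k-Ty_k),\qquad\Lambda_N=\sum_{k=1}^N\frac{\lambda_k}{\delta_k^2}\langle u_k,\hat u_k-\hat u_{k-1}\rangle.$$

**Lemma 5.6.** *Whenever $\Gamma\ne\emptyset$,*

$$\|X_N-s_Nx^*\|^2+\Lambda_N\le s_0^2\|x^*\|^2+D_N\langle x^*,x^*-y_N\rangle. \tag{5.11}$$

*For a problem in $\mathcal P$, the last term is at most $\langle w,\hat u_N\rangle$, with $w$ from Lemma 2.1.*

*Proof.* The definitions give

$$D_ky_k-D_{k-1}y_{k-1}=\delta_k(X_k+X_{k-1}). \tag{5.12}$$

Hence $Z_k:=2s_kX_k-D_ky_k$ satisfies $Z_k-Z_{k-1}=(s_k+s_{k-1})(X_k-X_{k-1})$.

Put $p_0=Tx^*$. The point $\big(D_{k-1}p_{k-1}+(D_k-D_{k-1})Tx^*\big)/D_k$ lies in $\mathbf Q$. The projection inequality therefore gives

$$\big\langle u_k,\ D_kp_k-D_{k-1}p_{k-1}-(D_k-D_{k-1})Tx^*\big\rangle\le0.$$

Substitute $D_ip_i=\hat u_i+D_iTy_i$ for $i=k-1,k$, and use (5.12) and $D_k-D_{k-1}=\delta_k(s_k+s_{k-1})$. After multiplication by $\lambda_k/\delta_k^2$, we obtain

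$$\begin{aligned}\frac{\lambda_k}{\delta_k^2}\langle u_k,\hat u_k-\hat u_{k-1}\rangle&\le\big\langle X_k-X_{k-1},\,(s_k+s_{k-1})x^*-X_k-X_{k-1}\big\rangle\\&=\langle Z_k-Z_{k-1},x^*\rangle-\|X_k\|^2+\|X_{k-1}\|^2.\end{aligned}$$

Summation gives $\Lambda_N\le\langle Z_N,x^*\rangle-\|X_N\|^2$, which is (5.11). Finally,

$$D_N\langle x^*,x^*-y_N\rangle=D_N\langle w,Tx^*-p_N\rangle+\langle w,\hat u_N\rangle\le\langle w,\hat u_N\rangle.\qquad\square$$

Define $m_0=0$, $m_1=1$ and $m_k=\tau_km_{k-1}/(\tau_k-1)$ for $k\ge2$.

**Theorem 5.3.** *Run Algorithm A with $\lambda_k=L^{-2}$ and $s_k=\sigma+m_k$, where $\sigma\ge0$. For every problem in $\mathcal P$,*

$$\|z_N-x^*\|^2\le\frac{\sigma^2+c\,m_N^2/S_N}{(\sigma+m_N)^2}\|x^*\|^2.$$

*The factor equals $c/S_N$ for $\sigma=0$, and $c/(c+S_N)$ for $\sigma=c\,m_N/S_N$. Hence (1.3) holds for (G).*

*Proof.* Normalize $L=1$. The form $[u,v]:=\langle u,(I-TT^*)v\rangle$ is positive semidefinite. Write $|u|^2=[u,u]$. By Lemma 2.1(2),

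$$|w|^2=\|w\|^2-\|x^*\|^2\le c\|x^*\|^2. \tag{5.13}$$

Put $\pi_k=m_k^2/S_k$. We claim that $\Lambda_k\ge|u_k|^2/(4\pi_k)$. For $k=1$, equality holds. For $k\ge2$, we have $m_k=\tau_k\delta_k$ and $m_{k-1}=(\tau_k-1)\delta_k$, so (2.5) gives

$$\pi_{k-1}=\frac{\tau_k-1}{2\tau_k-1}\delta_k^2,\qquad\pi_k=\frac{2\tau_k-1}{4\tau_k}\delta_k^2.$$

Using the induction hypothesis and completing the square, we find

$$\Lambda_k\ge\frac{|u_{k-1}|^2}{4\pi_{k-1}}+\frac{|u_k|^2-[u_k,u_{k-1}]}{\delta_k^2}\ge\frac{\delta_k^2-\pi_{k-1}}{\delta_k^4}|u_k|^2=\frac{|u_k|^2}{4\pi_k}.$$

This proves the claim. By Lemma 5.6,

$$\|X_N-s_Nx^*\|^2\le\sigma^2\|x^*\|^2+[w,u_N]-\frac{|u_N|^2}{4\pi_N}\le\sigma^2\|x^*\|^2+\pi_N|w|^2.$$

Apply (5.13) and divide by $s_N^2$. Theorem 3.1 supplies the matching lower bound. □

We now remove $L$ from the stepsize. As in the line-search-free methods of [12, 15], the rule compares two consecutive steps. Take $s_k=k$, and put $\omega_0=0$ and $\omega_k=\lambda_k\langle u_k,\hat u_k\rangle$. If $u_k=0$, let $\lambda_k=0$. Otherwise, let $\lambda_k$ be the largest $\lambda$ such that

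$$2\lambda\|T^*u_k\|^2\le\|u_k\|^2\quad\text{and}\quad 2\lambda\langle u_k,\hat u_{k-1}\rangle\le\omega_{k-1}+\lambda\|u_k\|^2-\lambda^2\|T^*u_k\|^2. \tag{5.14}$$

This only requires solving a scalar quadratic equation. Its coefficients come from $u_k,u_{k-1},T^*u_k,T^*u_{k-1}$, which are already available.

**Theorem 5.4.** *If $\Gamma\ne\emptyset$, then Algorithm A with $s_k=k$ and the stepsize (5.14) is well defined, and $z_k\to x^*$ strongly. If the problem belongs to $\mathcal P$, then*

$$\|z_N-x^*\|\le\frac{\kappa\|x^*\|}N\qquad(N\ge1).$$

*Proof.* Let $L>0$ be an upper bound for $\|T\|$. Put $\lambda_*=1/(2L^2)$ and $G=I-\lambda_*TT^*$, so that $\frac12I\le G\le I$. We prove by induction that $\lambda_k$ exists and

$$\lambda_*\langle\hat u_k,G^{-1}\hat u_k\rangle\le\omega_k. \tag{5.15}$$

This is trivial when $u_k=0$, in particular for $k=0$. Let $u_k\ne0$. Then $T^*u_k\ne0$ by Lemma 2.2, so the solution set of (5.14) is closed and bounded above. It contains $\lambda_*$: the first inequality is clear, and the induction hypothesis gives

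$$2\lambda_*\langle u_k,\hat u_{k-1}\rangle\le\lambda_*\langle u_k,Gu_k\rangle+\lambda_*\langle\hat u_{k-1},G^{-1}\hat u_{k-1}\rangle\le\lambda_*\langle u_k,Gu_k\rangle+\omega_{k-1}.$$

So $\lambda_k$ exists and $\theta:=\lambda_k-\lambda_*\ge0$.

Direct computation shows that $\lambda_ku_k-\lambda_*G^{-1}\hat u_k=\theta G^{-1}u_k$ and $\hat u_k=Gu_k-\theta TT^*u_k$. Since $G^{-1}TT^*\le2TT^*$, it follows that

$$\begin{aligned}\omega_k-\lambda_*\langle\hat u_k,G^{-1}\hat u_k\rangle&=\theta\big(\|u_k\|^2-\theta\langle u_k,G^{-1}TT^*u_k\rangle\big)\\&\ge\theta\big(\|u_k\|^2-2\lambda_k\|T^*u_k\|^2\big)\ge0.\end{aligned}$$

This proves (5.15).

By (5.14), $2\lambda_k\langle u_k,\hat u_{k-1}\rangle\le\omega_{k-1}+\omega_k$. This also holds when $u_k=0$, because $\omega_{k-1}\ge0$. Consequently,

$$\Lambda_N\ge\sum_{k=1}^N\frac{\omega_k-\omega_{k-1}}2=\frac{\omega_N}2\ge\frac{\|\hat u_N\|^2}{4L^2}.$$

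For a problem in $\mathcal P$, Lemma 5.6 now gives the asserted rate:

$$N^2\|z_N-x^*\|^2\le\langle w,\hat u_N\rangle-\frac{\|\hat u_N\|^2}{4L^2}\le L^2\|w\|^2\le\kappa^2\|x^*\|^2.$$

Without an error bound, (5.11) still gives

$$\|z_k-x^*\|^2+\frac{k^2}{4L^2}\|p_k-Ty_k\|^2\le\langle x^*,x^*-y_k\rangle. \tag{5.16}$$

By (5.12), $y_k$ is a convex combination of $z_1,\dots,z_k$. Thus $M_N:=\max_{k\le N}\|z_k-x^*\|$ satisfies $M_N^2\le\|x^*\|M_N$, and $\{y_k\}$ is bounded. Then (5.16) shows that $\operatorname{dist}(Ty_k,\mathbf Q)\to0$, so every weak cluster point of $\{y_k\}$ lies in $\Gamma$. Since $x^*=P_\Gamma0$, we obtain $\limsup_k\langle x^*,x^*-y_k\rangle\le0$. By (5.16), $z_k\to x^*$. □

It remains to treat (P). The method below is an accelerated Peaceman–Rachford iteration, close to those of [5, 6]. It avoids operator inverses through the correspondence between splitting and primal-dual methods described in [17]. What matters here is that one choice of its parameter meets Theorem 3.1 exactly.

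> **Algorithm B: Algorithm for the full projection oracle**
>
> **Initialization:** Rescale so that $L=1$. Take $\sigma\ge0$, $X_0=0$ and $u_0=0$.
>
> **Iterative Step:** For $k\geq1$, put $t_k=2k-1+\sigma$ and compute
> $$q_k=\frac{TX_{k-1}-(I-TT^*)u_{k-1}}{t_k},\qquad v_k=t_k(P_{\mathbf Q}q_k-q_k),$$
> $$X_k=X_{k-1}+2T^*v_k,\qquad u_k=2v_k-u_{k-1}.$$
> The output after $k$ calls is $z_k=X_k/(2k+\sigma)$.

**Theorem 5.5.** *For every problem in $\mathcal P$, Algorithm B satisfies*

$$\|z_N-x^*\|^2\le\frac{\sigma^2+c}{(2N+\sigma)^2}\|x^*\|^2.$$

*For $\sigma=c/(2N)$, the factor equals $c/(c+4N^2)$. Hence (1.3) holds for (P).*

*Proof.* Let $p_k=P_{\mathbf Q}q_k$. The projection inequality and Lemma 2.1(2) give $\langle v_k-w,p_k-Tx^*\rangle\le0$. Moreover,

$$t_kp_k=T(X_{k-1}+T^*v_k)+(I-TT^*)(v_k-u_{k-1}).$$

With the form $[\cdot,\cdot]$ from the proof of Theorem 5.3, we obtain

$$\langle T^*v_k-x^*,\,X_{k-1}+T^*v_k-t_kx^*\rangle+[v_k-w,\,v_k-u_{k-1}]\le0.$$

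Put $Y_k=X_k-(2k+\sigma)x^*$. The first term equals $\frac14(\|Y_k\|^2-\|Y_{k-1}\|^2)$, and the second equals $\frac14(|u_k-w|^2-|u_{k-1}-w|^2)$. Summing gives $\|Y_N\|^2\le\sigma^2\|x^*\|^2+|w|^2$. Now use (5.13) and Theorem 3.1. □

## 6. Examples

The first example shows that Algorithm 1 cannot be tuned to reach the order $N^{-1}$, even with full knowledge of the problem.

**Example 6.1.** Fix $N\geq1$ and put $\varepsilon=1/(2\sqrt N)$. Let $H_1=C=\mathbb R^2$, $H_2=\mathbb R$, $Q=\tilde Q=[1,\infty)$ and

$$A(a,b)=a,\qquad B(a,b)=a+\varepsilon b.$$

Then $x^*=(1,0)$. The two residuals are $d=(1-a)_+$ and $\tilde d=(1-a-\varepsilon b)_+$, and $\operatorname{dist}(x,\Gamma)\le\max\{d,\tilde d\}$. So the problem belongs to $\mathcal P$ with $L=\kappa=3/2$ and $R=1$.

We claim that, for all $\beta_k\in[0,1]$ and $\mu_k\in[0,4]$, iteration (1.2) started at $x_1=0$ satisfies

$$\min\{\|y_k-x^*\|,\ \|x_{k+1}-x^*\|\}\ge\frac1{9\sqrt N}\qquad(1\le k\le N).$$

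Indeed, the gradient step adds $t(d+\tilde d,\ \varepsilon\tilde d)$ to $(a,b)$, where

$$0\le t=\frac{\mu_k}2\cdot\frac{d^2+\tilde d^2}{(d+\tilde d)^2+\varepsilon^2\tilde d^2}\le2$$

(take $t=0$ if both residuals vanish). Hence $b\ge0$ throughout, and so $0\le d-\tilde d\le\varepsilon b$.

Let $\psi(a,b)=\varepsilon a-2b$. The gradient step increases $\psi$ by $t\varepsilon(d-\tilde d)\in[0,2\varepsilon^2b]$, and anchoring multiplies $\psi$ by $1-\beta_k$. Thus $\psi\ge0$ throughout. By Lemma 2.2 and induction, $\|x_k-x^*\|\le1$. Therefore $a\le2$ and $b\le\varepsilon a/2\le\varepsilon$.

It follows that $\psi\le2N\varepsilon^3=\varepsilon/2$ during the first $N$ steps, whereas $\psi(x^*)=\varepsilon$. The error is therefore at least $\varepsilon/(2\sqrt{4+\varepsilon^2})\ge1/(9\sqrt N)$. On the same problem, the self-adaptive method of Theorem 5.4 has error at most $3/(2N)$.

The second example shows that the lower bound persists when both operators are the identity.

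**Example 6.2.** (*Best approximation.*) Consider the pairs of intersecting closed convex sets $Q,\tilde Q\subseteq\ell^2$ with $\operatorname{dist}(0,Q\cap\tilde Q)\le R$ and

$$\operatorname{dist}(x,Q\cap\tilde Q)\le\kappa\max\{\operatorname{dist}(x,Q),\operatorname{dist}(x,\tilde Q)\}\qquad(x\in\ell^2).$$

Let $E_N'$ be the minimax error for computing $P_{Q\cap\tilde Q}0$ with $N$ calls to (P), each consisting of simultaneous projections onto the two sets. Then

$$R\sqrt{\frac{\kappa^2-1}{\kappa^2-1+4N^2}}\le E_N'\le\frac{R\kappa}{\sqrt{\kappa^2+4N^2}}.$$

For the lower bound, identify $\ell^2$ with $\ell^2\oplus\ell^2$. Take $Q$ from case (P) of Theorem 3.1 and $\tilde Q=JQ$, where $J(x,y)=(x,-y)$. The error bound follows from (3.7). By symmetry, the minimum-norm point of $Q\cap JQ$ is $(x^*,0)$. Since $P_{JQ}=JP_QJ$, each call amounts to two simultaneous queries to $Q$. So Theorem 3.1 applies with $n=2$.

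For the upper bound, let $x^*=P_{Q\cap\tilde Q}0$. The argument of Lemma 2.1, with the subdifferential rule for a maximum, gives $x^*=u+\tilde u$. Here $-u$ and $-\tilde u$ are normal to $Q$ and $\tilde Q$ at $x^*$, and $\|u\|+\|\tilde u\|\le\kappa\|x^*\|$. Take

$$T=2^{-1/2}(I,I),\qquad\mathbf Q=2^{-1/2}(Q\times\tilde Q),\qquad w=\sqrt2\,(u,\tilde u).$$

Then $T^*w=x^*$ and $|w|^2=\|u-\tilde u\|^2\le\kappa^2\|x^*\|^2$. The proof of Theorem 5.5 now applies with $\kappa^2$ in place of $c$.

## Conclusion

Under a linear error bound, we have found the exact dimension-free minimax error for the minimum-norm solution of the split feasibility problem, for three oracles and every number of calls. The two algorithms of [10] behave differently. When $C=H_1$, the relaxed algorithm in the form (4.10) with $\sigma=\kappa^2-1$ cannot be improved in the worst case by any method using the same oracle. The algorithm with exact projections has worst-case order $N^{-1/2}$ at best, although its oracle permits $N^{-1}$ and nothing better.

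The order $N^{-1}$ is reached without operator norms by Theorem 5.4. Its bound exceeds the minimax error for (G) by the asymptotic factor $\sqrt{2\kappa^2/(\kappa^2-1)}$. We do not know whether a method that accesses the operators only through products, and has no bound on their norms, must lose a factor greater than $1$.
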